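# On the lowest local minimizer of the penalized Rényi pseudodistance in sparse linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi pseudodistance loss with tuning parameter $\alpha>0$ and a SCAD or MCP penalty has been proposed for robust estimation of the coefficients and the error scale of a sparse linear model. The objective is unbounded below, and the available theory only provides some local minimizer with oracle properties. We ask whether this is the lowest local minimizer. For Gaussian data with $n$ observations and $p$ covariates, the answer changes twice as $p$ grows. It is yes if $p<1/\alpha$. It is no if $1/\alpha\le p=o(n)$, and for $p>1/\alpha$ in this range the lowest local minimizer selects every covariate and its scale tends to zero. It is yes again from below $p=n$ up to nonpolynomial dimensionality, with no constraint on the scale, norm or support. In particular, appending $n$ columns of pure noise restores the oracle property in every dimension. In high dimension we also find the exact order of the breakdown point under contamination of the responses.

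## 1 Introduction

Let the data follow the linear regression model (LRM)
$$Y_i=X_i^\top\beta_0+U_i,\qquad i=1,\dots,n,$$
where $\beta_0\in\mathbb R^p$ is sparse and the errors are $\mathcal N(0,\sigma_0^2)$. In matrix form, $Y=\mathbb X\beta_0+U$. To estimate $\theta_0=(\beta_0,\sigma_0)$, Castilla, Ghosh, Jaenada and Pardo (2020) combined the Rényi pseudodistance (RP) with a nonconcave penalty $p_\lambda$. With $a=\alpha/(1+\alpha)$, their objective function is
$$Q(\beta,\sigma)=-\frac{\sigma^{-a}}{n}\sum_{i=1}^n\exp\Big(-\frac{\alpha(Y_i-X_i^\top\beta)^2}{2\sigma^2}\Big)+\sum_{j=1}^pp_\lambda(|\beta_j|).\tag{1}$$
They called its minimizer the minimum nonconcave penalized RP estimator (MNPRPE), and gave conditions under which some strict local minimizer has the oracle properties.

However, $Q$ has no global minimizer: fitting one observation exactly and letting $\sigma\to0$ sends it to $-\infty$. A rule is therefore needed to choose among the local minimizers. For the unbounded likelihood of a normal mixture, the customary rule is to keep the best finite local optimum (Duda and Hart, 1973; Chen, 2017), although Day (1969) warned that a few nearly coplanar points create spurious optima. In this paper we study when that rule identifies the MNPRPE.

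The RP, also known as the $\gamma$-divergence, goes back to Jones et al. (2001), who noticed spurious minima in the exponential model. Kuchibhotla et al. (2019) showed that the phenomenon is more general, and that the global minimizer cannot in general be the target. They proposed an algorithm to select a root of the estimating equations. Kawashima and Fujisawa (2017) used the divergence in the LRM with the LASSO penalty. For the graphical version with unknown mean, Nikai and Muroya (2026) proved that no global minimizer exists, and restored one through a further penalty.

For least squares with concave penalties, Zhang and Zhang (2012) gave conditions under which the global minimizer is the oracle estimator. For redescending losses, Loh (2017) proved oracle properties of the stationary points near $\beta_0$, and Mei et al. (2018) proved uniqueness of the local minimizer in a ball. Montanari and Saeed (2026) studied the local minimizers of Tukey's loss with $p$ proportional to $n$. These works on robust losses keep the scale fixed and the coefficients in a bounded set, so the region $\sigma\to0$ does not arise.

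Here all local minimizers in $\mathbb R^p\times(0,\infty)$ are allowed to compete. The outcome is as follows.

| Dimension | Lowest local minimizer of $Q$ |
|---|---|
| $p<1/\alpha$ | the oracle estimator |
| $p=1/\alpha$ | inconsistent |
| $1/\alpha<p=o(n)$ | inconsistent, selects all variables, $\widehat\sigma=\binom n{p+1}^{-1+o_P(1)}$ |
| $p\ge\kappa n$, for a certain $\kappa=\kappa(\alpha)<1$ | the oracle estimator |

Noise covariates are known to act as a ridge penalty in minimum norm least squares (Kobak et al., 2020). Their role in the last row is different. The objective stays unbounded, and they leave the oracle estimator unchanged, but they provide a descent direction at every point below it.

Section 2 defines the estimator, Section 3 gives its asymptotic properties and Section 4 its breakdown point. All proofs are in the Appendix.

## 2 The lowest MNPRPE

### 2.1 The loss and penalty functions

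For $\theta=(\beta,\sigma)$ we write
$$u_i=\frac{\sqrt\alpha\,(Y_i-X_i^\top\beta)}{\sigma},\qquad w_i=e^{-u_i^2/2},\qquad \psi_i=u_iw_i,\qquad W=\sum_{i=1}^nw_i,\qquad m=\frac Wn .$$
Then $Q=-F+P$, where $F(\theta)=m\sigma^{-a}$ and $P(\beta)=\sum_jp_\lambda(|\beta_j|)$. The penalty satisfies the following condition.

**(C1)** $p_\lambda$ is the SCAD penalty (Fan and Li, 2001) with fixed shape parameter $\gamma>2$, or the MCP (Zhang, 2010) with fixed $\gamma>1$.

Thus $p_\lambda$ is nondecreasing, $\lambda$-Lipschitz and constant on $[\gamma\lambda,\infty)$. Moreover $p_\lambda'(0+)=\lambda$ and
$$\tfrac12\lambda\min(t,\lambda)\le p_\lambda(t)\le\gamma\lambda^2.\tag{2}$$

### 2.2 The estimation procedure

**Proposition 1.** *For any data with $\mathbb X\ne0$, the function $Q$ is unbounded below. It takes only finitely many values at its local minimizers.*

The following definition therefore makes sense whenever a local minimizer exists.

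**Definition 2.** The *lowest MNPRPE*, $\widehat\theta=(\widehat\beta,\widehat\sigma)$, is a local minimizer of $Q$ on $\mathbb R^p\times(0,\infty)$ with the smallest value among all local minimizers.

In case of ties, our statements hold for every choice. Let $\mathcal S$ be the support of $\beta_0$ and $s=|\mathcal S|$. The *oracle estimator* $\widehat\theta^{\,o}$ maximizes $F$ subject to $\beta_{\mathcal S^c}=0$ and $\sigma\ge\sigma_0/2$. It knows both the true model and a lower bound for the scale.

## 3 Asymptotic properties of the lowest MNPRPE

The quantities $\alpha>0$, $\sigma_0>0$ and $\Lambda\ge1$ are fixed, while $p$, $\beta_0$, $\Sigma$ and $\lambda$ may depend on $n$. From now on we assume (C1) and the following conditions.

**(A1)** The $X_i\sim\mathcal N_p(0,\Sigma)$ and $U_i\sim\mathcal N(0,\sigma_0^2)$ are all independent. The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $\|\beta_0\|_\infty\le\Lambda$.

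**(A2)** $n\lambda^2/\log(np)\to\infty$ and $(s+1)\lambda^2\to0$.

**(A3)** $\beta_{\min}:=\min_{j\in\mathcal S}|\beta_{0j}|\gg\lambda+\sqrt{s/n}$.

A sequence $\lambda$ satisfying (A2) exists whenever $(s+1)\log(np)=o(n)$. We write w.h.p. for "with probability tending to one".

Under these conditions, in every dimension, $\|\widehat\theta^{\,o}-\theta_0\|_2=O_P(\sqrt{(s+1)/n})$, and w.h.p. $\widehat\theta^{\,o}$ is a strict local minimizer of $Q$ (Proposition 10). This agrees with Castilla et al. (2020). The question is whether another local minimizer lies below it.

### 3.1 Few explanatory variables

**Theorem 3.** *If $\alpha p<1$, then $\widehat\theta=\widehat\theta^{\,o}$ w.h.p.*

**Theorem 4.** *Let $p=o(n)$.*

1. *If $\alpha p>1$, then w.h.p. $\widehat\theta$ exists and all $p$ components of $\widehat\beta$ are nonzero. Moreover,*
$$\widehat\sigma=e^{O_P(p)}\binom n{p+1}^{-1}\qquad\text{and}\qquad \frac1{\|\widehat\beta-\beta_0\|_2}=O_P(1).$$
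2. *If $\alpha p=1$, then $\liminf_n\Pr(\widehat\sigma<t)>0$ for every $t>0$.*

The threshold has a simple origin. For fixed $p$, some $p+1$ observations lie within a distance of order $n^{-(p+1)}$ from a regression hyperplane. They create a well of depth $n^{a(p+1)-1}$, and $a(p+1)>1$ exactly when $\alpha p>1$. With $\alpha=0.3$, the value favoured in the simulations of Castilla et al. (2020), the rule is consistent with three covariates and inconsistent with four.

### 3.2 Many explanatory variables

**Theorem 5.** *There is $\kappa<1$, depending only on $\alpha$, such that $\widehat\theta=\widehat\theta^{\,o}$ w.h.p. whenever $p\ge\kappa n$. That is, every other local minimizer has a strictly larger value of $Q$.*

The mechanism comes from estimating the scale jointly with the coefficients. At a local minimizer, the first and second order conditions in $\sigma$ force the score vector $\psi$ to be large and evenly spread. When $p\ge\kappa n$, every such vector is correlated with some column of $\mathbb X$. The derivative of the loss along that column carries a factor $\sigma^{-1-a}$, whereas the slope of the penalty is at most $\lambda$. This bounds $\sigma$ from below. The main step of the proof improves the bound to a constant for every local minimizer low enough to compete with the oracle.

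**Corollary 6.** *For any $p$, append to $\mathbb X$ a further $n$ independent columns with i.i.d. $\mathcal N(0,1)$ entries. W.h.p., the lowest MNPRPE of the enlarged problem is $\widehat\theta^{\,o}$, with zero coefficients on the new columns.*

Indeed, the enlarged problem satisfies (A1)–(A3) and has at least $n$ covariates.

## 4 Robustness of the lowest MNPRPE

Now an adversary who sees the data replaces some of the responses. Let
$$\varepsilon_n=\Big(\frac{\log p}{n\lambda^2}\Big)^{\alpha/(2+3\alpha)}.$$

**Theorem 7.** *Let $p\ge n^{1+\delta_0}$ for a fixed $\delta_0>0$. There are constants $0<c_1<C_1$ such that, for every fixed $t>0$, the following statements hold w.h.p.*

1. *After any replacement of at most $c_1n\varepsilon_n$ responses, $\widehat\theta$ exists and $\|\widehat\theta-\theta_0\|_2<t$.*
2. *By replacing $\lceil C_1n\varepsilon_n\rceil$ responses, $\|\widehat\beta\|_2$ can be made arbitrarily large.*

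The breakdown point for response outliers is thus of exact order $\varepsilon_n$. Under (A2) it tends to zero, but it does so arbitrarily slowly if $\lambda$ is close enough to the order $\sqrt{\log p/n}$. Heavier penalization reduces it, because a larger $\lambda$ stabilizes a tight fit to a small group of outliers.

## 5 Conclusions

In the high-dimensional setting for which the MNPRPE was designed, it can be defined as the lowest local minimizer of (1), and it then equals the oracle estimator. The same definition fails on clean data from $p=1/\alpha$ up to any $p=o(n)$.

The first threshold is exact. The second is located only at the order $n$: the range where $p/n$ has a limit in $(0,\kappa)$ remains open, and our value of $\kappa$ is very close to one. The proofs use Gaussian designs. They concern the objective (1), and make no claim about which local minimizer a given algorithm reaches.

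## Appendix A. Proof of the main results

The letters $c,C$ denote positive constants that depend only on the fixed quantities and may change from line to line. We take $n$ large throughout. A local minimizer is called *deep* if $Q\le-F_0/2$ there, where $F_0=\sigma_0^{-a}(1+\alpha)^{-1/2}$. At a deep local minimizer,
$$m\ge c\,\sigma^a\qquad\text{and}\qquad P(\beta)\le m\sigma^{-a}.\tag{3}$$

### A.1 Proof of Proposition 1

If $X_i^\top\beta=Y_i$, then $Q\le-\sigma^{-a}/n+P(\beta)\to-\infty$ as $\sigma\to0$.

Each local minimum value is the minimum of $Q$ on some rational ball, so the set of these values is countable. This set is also first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. By Wilkie (1996), every such subset of $\mathbb R$ is a finite union of points and intervals. Hence it is finite. ∎

### A.2 Auxiliary results

**Lemma 8.** *For any data, every local minimizer of $Q$ satisfies:*

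1. $\sum_iw_iu_i^2=aW$ *and* $W\ge e^{-1/2}$.
2. $\|\psi\|_1\|\psi\|_\infty\le W\le K_\alpha\|\psi\|_2^2$, *where* $K_\alpha=e^{3/2}/a$.
3. $\sqrt\alpha\,\|\mathbb X^\top\psi\|_\infty\le n\lambda\sigma^{1+a}$, *and* $(\mathbb X^\top\psi)_j=0$ *if* $|\beta_j|>\gamma\lambda$.

**Proof.** The first two derivatives of $nF$ with respect to $\log\sigma$ are
$$\sigma^{-a}\sum_iw_i(u_i^2-a)\qquad\text{and}\qquad\sigma^{-a}\sum_iw_i\{(u_i^2-a)^2-2u_i^2\}.$$
The first vanishes. In particular some $u_i^2\le a$, and part 1 follows.

The second is nonpositive, so $\sum_iw_iu_i^4\le(a+2)aW$. Jensen's inequality with the probabilities $w_iu_i^2/(aW)$ gives $\|\psi\|_2^2\ge aWe^{-(a+2)/2}$. Also $\|\psi\|_\infty\le1$, and $\|\psi\|_1\le\sqrt a\,W$ by Cauchy–Schwarz. This proves part 2.

Part 3 follows from (C1) and $\nabla_\beta F=\sqrt\alpha\,\sigma^{-1-a}\mathbb X^\top\psi/n$. ∎

Put $H_k=k\log(e(n+p)/k)$. For a set $T$ of observations, $\mathbb X_T$ consists of the corresponding rows. The next lemma collects standard estimates; its last part uses the block decomposition familiar from compressed sensing.

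**Lemma 9.** *W.h.p., the following hold for all $1\le k\le n$ and all nonempty $T$.*

1. *If $b$ is $k$-sparse, then $\|\mathbb X_Tb\|_2^2\le C\{|T|\log(en/|T|)+H_k\}\|b\|_2^2$.*
2. *If $\beta$ is $k$-sparse and $t>0$, the probability $\pi$ and the sample frequency $\widehat\pi$ of the slab $\{(x,y):|y-x^\top\beta|\le t\}$ satisfy $|\widehat\pi-\pi|\le C(\sqrt{\pi H_k/n}+H_k/n)$. In particular, $n\widehat\pi\le C(nt+H_k)$.*
3. *If $2P(\beta)\le k\lambda^2$, then $\beta=\beta'+b$, where $\beta'$ consists of the $2k$ largest components of $\beta$ and*
$$\|b\|_2\le\frac{2P(\beta)}{\lambda\sqrt k},\qquad\|\mathbb X_Tb\|_2^2\le C\,\frac{P(\beta)^2}{\lambda^2k}\{|T|\log(en/|T|)+H_k\}.$$

**Proof.** At most $e^{H_k}$ supports need to be considered, and $H_k\ge\max(k,\log n)$. The norm of an $i\times k$ standard Gaussian matrix exceeds $\sqrt i+\sqrt k+t$ with probability at most $e^{-t^2/2}$. A union bound gives part 1.

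For a class of sets with growth function $\mathsf S$, the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability at least $1-2\delta$ and uniformly over the class,
$$|\widehat\pi-\pi|\le2\sqrt{\max(\pi,\widehat\pi)\{\log\mathsf S(2n)+\log(4/\delta)\}/n}.$$
For a fixed support, membership of $2n$ points in a slab is determined by the signs of $4n$ affine functions of at most $k+1$ variables. So $\log\mathsf S(2n)\le CH_k$. Taking $\delta=e^{-2H_k}$ and noting that $\pi\le Ct$ proves part 2.

For part 3, order the components by decreasing modulus and cut them into blocks of size $k$. By (2), those outside the first block have modulus at most $\lambda$ and total $\ell_1$ norm at most $2P/\lambda$. The $\ell_2$ norm of a block is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding one. Hence the $\ell_2$ norms of the blocks after the second add up to at most $2P/(\lambda\sqrt k)$. Apply part 1 to each of them. ∎

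Each weight is a mixture of slab indicators, since
$$w_i=\int_0^\infty \mathbf 1(|u_i|\le x)\,xe^{-x^2/2}\,dx.\tag{4}$$

The next result deals with scales bounded away from zero. It follows the usual restricted convexity argument, as in Loh (2017).

**Proposition 10.** *Fix $\underline\sigma\in(0,\sigma_0/2]$.*

1. *We have $Q(\theta_0)=-F_0+o_P(1)$. For each $t>0$ there is $c_t>0$ such that, w.h.p., $Q\ge-F_0+c_t$ on $\{\sigma\ge\underline\sigma,\ \|\theta-\theta_0\|_2\ge t\}$.*
2. *We have $\|\widehat\theta^{\,o}-\theta_0\|_2=O_P(\sqrt{(s+1)/n})$. W.h.p., $\widehat\theta^{\,o}$ is the unique minimizer of $Q$ on $\{\sigma\ge\underline\sigma\}$ and is a deep local minimizer.*

**Proof.** By (A2) we can choose $k$ with $k\lambda^2\to\infty$ and $k\log(np)=o(n)$. Then $s+1=o(k)$. All bounds below hold uniformly on an event of probability tending to one. The function $(r,\sigma)\mapsto\sigma^{-a}e^{-\alpha r^2/(2\sigma^2)}$ has bounded derivatives up to order three on $\sigma\ge\underline\sigma$.

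*Localization.* With $\tau^2=\sigma_0^2+(\beta-\beta_0)^\top\Sigma(\beta-\beta_0)$, we have
$$\bar F(\theta):=\mathbb EF(\theta)=\sigma^{-a}(1+\alpha\tau^2/\sigma^2)^{-1/2}.$$
For fixed $\beta$, the function $\log\bar F$ has negative second derivative in $\log\sigma$. The maximum of $\bar F$ is at $\sigma=\tau$ and equals $\tau^{-a}(1+\alpha)^{-1/2}$. So $\bar F$ has a well-separated maximum $F_0$ at $\theta_0$, and $-\nabla^2\bar F(\theta_0)\succeq cI$.

Let $\sigma\ge\underline\sigma$. If $P(\beta)>\underline\sigma^{-a}$, then $Q>0$. Otherwise Lemma 9(3) gives $\beta=\beta'+b$ with $\|b\|_2+\|\mathbb Xb\|_2/\sqrt n=o(1)$. Applying Lemma 9(2) and (4) to $\beta'$ then shows that $F(\theta)=\bar F(\theta)+o(1)$. Since $P(\beta_0)\le s\gamma\lambda^2\to0$, part 1 follows.

It also follows that on $\mathcal L=\{\sigma\ge\underline\sigma,\ Q(\theta)\le Q(\theta_0)+s\gamma\lambda^2\}$,
$$\|\theta-\theta_0\|_2+P(\beta)+\|\mathbb X(\beta-\beta_0)\|_2/\sqrt n\le\delta_n\tag{5}$$
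for some $\delta_n\to0$. For the last term, apply Lemma 9(1) to the $3k$-sparse vector $\beta'-\beta_0$.

*Curvature.* Let $\theta$ be in the convex hull of $\mathcal L$, and let $v=(v_\beta,v_\sigma)$ be a $2k$-sparse unit vector. Then
$$|v^\top\{\nabla^2F(\theta)-\nabla^2F(\theta_0)\}v|\le\frac Cn\sum_i\min\{1,|X_i^\top(\beta-\beta_0)|+\delta_n\}\{1+(X_i^\top v_\beta)^2\}.$$
At most $n\delta_n$ indices have $|X_i^\top(\beta-\beta_0)|>\sqrt{\delta_n}$. Lemma 9(1), applied to these indices and to the full sample, shows that the right side is $o(1)$.

The summands of $v^\top\nabla^2F(\theta_0)v$ are subexponential. Bernstein's inequality and a net of size $e^{o(n)}$ give $v^\top\{\nabla^2F(\theta_0)-\nabla^2\bar F(\theta_0)\}v=o(1)$, uniformly in such $v$.

An arbitrary $v$ is a sum of $k$-sparse blocks whose $\ell_2$ norms add up to at most $\|v\|_2+\|v\|_1/\sqrt k$. Therefore
$$-v^\top\nabla^2F(\theta)v\ge c\|v\|_2^2-o(1)\|v\|_1^2/k\qquad\text{for all }v\in\mathbb R^{p+1}.\tag{6}$$

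*The oracle.* Every feasible point of the oracle problem with $F\ge F(\theta_0)$ lies in $\mathcal L$. By (5) and (6), $\widehat\theta^{\,o}$ exists, is unique and is stationary in $(\beta_{\mathcal S},\sigma)$. The gradient of $F$ in these variables at $\theta_0$ has mean square norm $O((s+1)/n)$, so (6) gives the stated rate.

Each column outside $\mathcal S$ is a linear combination of the columns in $\mathcal S$ plus a Gaussian vector, with i.i.d. entries of variance at most $\Lambda$, that is independent of those columns and of $U$. At $\widehat\theta^{\,o}$, the score $\psi$ is orthogonal to the first part and independent of the second, and $\|\psi\|_2\le\sqrt n$. Hence
$$\|\nabla F(\widehat\theta^{\,o})\|_\infty\le C\sqrt{\log(np)/n}=o(\lambda).$$

*Comparison.* Let $\theta\in\mathcal L$, $v=\theta-\widehat\theta^{\,o}$ and $\Delta=\|v\|_2^2+P(\beta_{\mathcal S^c})=o(1)$. By (2), $\lambda\|\beta_{\mathcal S^c}\|_1\le2\Delta$. Thus $\nabla F(\widehat\theta^{\,o})^\top v=o(\Delta)$, and
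$$\|v\|_1^2/k\le2(s+1)\Delta/k+8\Delta^2/(k\lambda^2)=o(\Delta).$$
For $j\in\mathcal S$, the penalty at $\beta_j$ is below that at $\widehat\beta^{\,o}_j$ only if $|\beta_j|<\gamma\lambda$. In that case $|v_j|\ge\beta_{\min}/2$ by (A3), and the difference is at most $\gamma\lambda^2=o(v_j^2)$. Taylor's formula and (6) now give $Q(\theta)-Q(\widehat\theta^{\,o})\ge c\Delta$. Points with $\sigma\ge\underline\sigma$ outside $\mathcal L$ have larger values than $\widehat\theta^{\,o}\in\mathcal L$. This proves part 2. ∎

To prove Theorems 3 and 5, it therefore suffices to show that w.h.p. every deep local minimizer has $\sigma\ge c$.

### A.3 Proof of Theorems 3 and 4

Let $p=o(n)$, $d=p+1$ and $B=\binom nd$. Then $n\le CB^{1/2}$. Since $\log B\ge d\log(n/d)$, we also have $e^{Cd}=B^{o(1)}$. By (4) and Lemma 9(2), w.h.p.
$$W\le C(n\sigma+p\log n)\qquad\text{for all }\theta.\tag{7}$$

For $|T|=d$, let $v_T$ be a unit vector with $\mathbb X_T^\top v_T=0$, with an independent random sign. Let $\beta_T$ be the least squares fit to the observations in $T$, and put
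$$\eta_T=|v_T^\top Y_T|=|v_T^\top U_T|.$$
The variable $\eta_T$ has the law of $|U_1|$ and is independent of $(\mathbb X,\beta_T)$. In particular,
$$\Pr\big(\min_T\eta_T\le t/B\big)\le Ct.\tag{8}$$

Let $Z=(\mathbb X,Y)$. Denote by $\mathcal E$ the event that $\|Z\|\le n^2$ and that every submatrix of $Z$ of size $d\times p$, $p\times d$ or $(d+1)\times d$ has least singular value at least $B^{-4/5}$.

This event holds w.h.p. Indeed, in a $(j+1)\times j$ standard Gaussian matrix, the distance from a column to the span of the others has the $\chi_2$ law. So the least singular value is below $t$ with probability at most $j^2t^2$. The rows of $Z$ have covariance at least $(c/d)I$, and there are at most $CB^{3/2}$ submatrices. The union bound is $Cd^3B^{3/2-8/5}\to0$. The bound on $\|Z\|$ follows from Markov's inequality.

For a point $\theta$, put $I=\{i:|u_i|\le\log B\}$. On $\mathcal E$, every $\theta$ with $\sigma\le B^{-5/6}$ satisfies
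$$|I|\le d\qquad\text{and}\qquad\sum_{i\notin I}(w_i+|\psi_i|)\le B^{-4}.\tag{9}$$
For the first claim, $d+1$ rows from $I$ would map $(-\beta,1)$ to a vector of norm at most $B^{-5/6+o(1)}$. The second follows from the Gaussian decay of the weights.

**Lemma 11.** *On $\mathcal E$, a deep local minimizer with $\sigma\le B^{-5/6}$ has no zero coefficient. It satisfies $W\le d+1$, $|I|=d$, $\eta_I\le Cd\sigma$ and $\|\beta-\beta_I\|_2\le B^{-1/40}$.*

**Proof.** By (9) and Lemma 8, $W\le d+1$ and $\|\psi_I\|_2\ge c$. By (3) and Lemma 8(3),
$$\|\mathbb X^\top\psi\|_\infty\le Cd\sigma,\qquad|\beta^\top\mathbb X^\top\psi|\le p\gamma\lambda\|\mathbb X^\top\psi\|_\infty.$$
Also $Y^\top\psi=\beta^\top\mathbb X^\top\psi+a\sigma W/\sqrt\alpha$. Together with (9), these give
$$\|Z_I^\top\psi_I\|_2\le B^{-5/6+o(1)},\qquad\|Y_I-\mathbb X_I\beta\|_2\le B^{-5/6+o(1)}.$$
If $|I|\le p$, the first bound contradicts $\mathcal E$ for a $p\times d$ submatrix. So $|I|=d$. If some $\beta_j=0$, the second bound contradicts $\mathcal E$ for a $d\times p$ submatrix.

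The least singular value of $\mathbb X_I$ is at least $B^{-4/5}$. Hence both $\|\beta-\beta_I\|_2$ and the distance from $\psi_I$ to the line $\mathbb Rv_I$ are at most $B^{-1/30+o(1)}$. Since $\|\psi_I\|_2\ge c$ and $\|u_I\|_2\le B^{o(1)}$, we obtain $|v_I^\top u_I|\le C(\psi_I^\top u_I+1)\le Cd$. Finally, $\eta_I=\sigma|v_I^\top u_I|/\sqrt\alpha$. ∎

We now construct such minimizers. The function $\phi(x)=xe^{-x^2/2}$ is increasing on $[0,1]$. Fix $r>0$ with $[\sqrt a-2r,\sqrt a+2r]\subset(0,1)$. Then fix $\rho\in(1,\sqrt2]$ with
$$\phi(\sqrt a-r)\le\phi(\sqrt a)/\rho,\qquad\rho\,\phi(\sqrt a)\le\phi(\sqrt a+r).$$
Call $T$ *balanced* if $\max_i|v_{T,i}|\le\rho\min_i|v_{T,i}|$. In that case $1/(2d)\le v_{T,i}^2\le2/d$ for all $i\in T$.

**Lemma 12.** *On $\mathcal E$, let $T$ be balanced, with $0<\eta_T\le B^{-6/7}$ and $\eta_T^{-a}\ge Cnp\lambda^2$ for a sufficiently large $C$. Then $Q$ has a local minimizer with value at most $-c\,\eta_T^{-a}/n$.*

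**Proof.** Changing the sign of a pair $(X_i,Y_i)$ does not alter $Q$. So we may assume that $v=v_T$ has positive entries and $v^\top Y_T=\eta_T$. Since $Z_T$ is invertible, $\theta\mapsto u=(u_i)_{i\in T}$ is a homeomorphism onto $\{v^\top u>0\}$, and $\sigma=\sqrt\alpha\,\eta_T/v^\top u$. The observations in $T$ contribute $(\sqrt\alpha\,\eta_T)^{-a}\Phi(u)/n$ to $F$, where
$$\Phi(u)=(v^\top u)^a\sum_{i\in T}e^{-u_i^2/2}.$$

Let $t$ run from $\phi(\sqrt a)/\max_iv_i$ to $\phi(\sqrt a)/\min_iv_i$, and set $u_i=\phi^{-1}(tv_i)\in[\sqrt a-r,\sqrt a+r]$. The sum $\sum_{i\in T}w_i(u_i^2-a)$ is nonpositive at the first endpoint and nonnegative at the second. At a zero $u^*$ we have $t\,v^\top u^*=a\sum_{i\in T}w_i$, and hence $\nabla\Phi(u^*)=0$.

On the ball $\|u-u^*\|_2\le r$,
$$\nabla^2\log\Phi\preceq\frac{\operatorname{diag}\{(u_i^2-1)w_i\}}{\sum_{i\in T}w_i}\preceq-\frac cd I .$$
Thus $\Phi\le(1-c/d)\Phi(u^*)$ on its boundary, while $\Phi(u^*)\ge cd$. On this ball $\sigma\le C\eta_T\le B^{-5/6}$. By (9), the other observations change $F$ only by a factor $1+O(B^{-4})$.

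So $F$ at the centre exceeds its maximum on the boundary by at least $c\,\eta_T^{-a}/n$. The penalty lies in $[0,p\gamma\lambda^2]$, which is less than half of this gap. The minimum of $Q$ over the ball is therefore interior and has the stated value. ∎

The next lemma is a second moment argument of the kind used for random subset sums (Lueker, 1982). It rests on the exact joint density of two null vectors.

**Lemma 13.** *For any positive sequence $\eta\to0$, a balanced $T$ with $\eta_T\le\eta$ exists with probability at least $\{1+o(1)+e^{Cd}/(B\eta)\}^{-1}$.*

**Proof.** The vectors $v_T$ are unchanged if $\mathbb X$ is replaced by $\mathbb X\Sigma^{-1/2}$, so we take $\Sigma=I$. Let $A_T$ be the event that $T$ is balanced and $\eta_T\le\eta$. Put $N=\sum_T\mathbf 1_{A_T}$ and $\zeta=\Pr(|U_1|\le\eta)$.

The vector $v_T$ has the law of a normalized standard Gaussian vector $g$, and it is balanced if all $|g_i|\in[1,\rho]$. Hence $\Pr(A_T)\ge e^{-Cd}\zeta$ and $\mathbb EN\ge e^{-Cd}B\eta$. As $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$, it suffices to prove that
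$$\mathbb EN^2\le\mathbb EN+(1+o(1))(\mathbb EN)^2.\tag{10}$$

For $T\ne T'$, let $J=T\cap T'$, $j=|J|$ and $q=\sum_{i\in J}v_{T,i}v_{T',i}$. Bounding a bivariate normal density by its maximum gives
$$\Pr(\eta_T\le\eta,\ \eta_{T'}\le\eta\mid\mathbb X)\le(1+o(1))\,\zeta^2(1-q^2)^{-1/2}.\tag{11}$$
Fix $\delta\in(0,1/16)$.

*Pairs with $j>\delta d$.* For balanced sets, $1-q^2\ge1/(2d)$. So $\Pr(A_T\cap A_{T'})\le e^{Cd}\Pr(A_T)^2$. The proportion of pairs with $j>\delta d$ is at most $2^d(d/n)^{\delta d}$. Since $d=o(n)$, they contribute $o((\mathbb EN)^2)$.

*Pairs with $j\le\delta d$.* If $j=0$, the events are independent. Otherwise condition on $\mathbb X_J$, and put $M=\mathbb X_J\mathbb X_J^\top$, a $j\times j$ Wishart matrix with $p$ degrees of freedom.

Project the rows in $T\setminus J$ on the orthogonal complement of the row space of $\mathbb X_J$. These $d-j$ projections satisfy one linear relation, whose unit coefficient vector $\omega$, with a random sign, is uniform on the sphere. Given $\omega$, the vector $\sum_i\omega_iX_i$ is standard Gaussian in that row space. Therefore
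$$v_T=\frac{(z,\omega)}{\sqrt{1+\|z\|_2^2}},\qquad z\sim\mathcal N_j(0,M^{-1}).$$
The same holds for $T'$, and $z,\omega,z',\omega'$ are conditionally independent.

The form of the Wishart density gives, for $A\succeq0$ and $t>0$,
$$\mathbb E\big[(\det M)^te^{-\operatorname{tr}(AM)/2}\big]=\mathbb E[(\det M)^t]\,\det(I+A)^{-p/2-t}.$$
Taking $t=1/2$ yields the density of $z$, and taking $t=1$ yields that of $(z,z')$. Moreover,
$$\det(I+zz^\top+z'z'^\top)=(1+\|z\|_2^2)(1+\|z'\|_2^2)(1-q^2).$$
Hence the density of $(v_T,v_{T'})$ with respect to the product of its marginals is
$$\frac{\mathbb E\det M}{(\mathbb E\sqrt{\det M})^2}\cdot\frac{(1-q^2)^{-(d+1)/2}}{\sqrt{(1+\|z\|_2^2)(1+\|z'\|_2^2)}}\le\frac d{d-j}(1-q^2)^{-(d+1)/2}.\tag{12}$$
Here we used that $\det M$ is a product of independent $\chi^2_i$ variables, $i=d-j,\dots,p$, and that $(\mathbb E\chi_i)^2\ge i^2/(i+1)$.

For balanced sets, $|q|\le2\delta$, so $(1-q^2)^{-(d+2)/2}\le e^{2dq^2}$. Under the product law, given balanced moduli, $q$ is a Rademacher sum with variance at most $4\delta/d$. Thus the conditional mean of $e^{2dq^2}$ is at most $(1-16\delta)^{-1/2}$. By (11) and (12),
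$$\Pr(A_T\cap A_{T'})\le\frac{1+o(1)}{(1-\delta)\sqrt{1-16\delta}}\,\Pr(A_T)^2 .$$
Since $\delta$ is arbitrary, (10) follows. ∎

**Proof of Theorem 3.** We may take $p$ fixed. Then $ad<1$. By Lemma 11 and (8), $1/\sigma=O_P(n^d)$ uniformly over the deep local minimizers. By (7), each of them satisfies
$$F_0/2\le F\le C\sigma^{1-a}+O_P(n^{ad-1}\log n).$$
So w.h.p. all of them have $\sigma\ge c$, and Proposition 10 applies. ∎

**Proof of Theorem 4.** Let $\alpha p>1$. Then $d\ge\lfloor1/a\rfloor+1$, and hence $B^a/n\ge B^c$. Fix $\epsilon>0$. By Lemma 13 there is a constant $K$ such that, with probability at least $1-\epsilon$, some balanced $T$ has $\eta_T\le K^d/B$. We work on the intersection of this event with $\mathcal E$ and (7).

Lemma 12 shows that $\widehat\theta$ exists, is deep and satisfies
$$W\widehat\sigma^{-a}\ge c\,(B/K^d)^a.\tag{13}$$
Since $\widehat\sigma\le C$, (7) bounds the left side by $Cn+C\widehat\sigma^{-a}p\log n$. Thus $\widehat\sigma\le B^{-1+o(1)}$, and Lemma 11 applies. So no coefficient vanishes and $W\le d+1$. By (13),
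$$\eta_I\le Cd\,\widehat\sigma\le K_1^d/B$$
for some $K_1=K_1(\epsilon)$. Together with (8), this gives $\widehat\sigma=e^{O_P(p)}/B$.

It remains to locate $\widehat\beta$, which is within $o(1)$ of $\beta_I$. For fixed $T$, put $G=\mathbb X_T\Sigma^{-1/2}$. Given $G$, the vector $\Sigma^{1/2}(\beta_T-\beta_0)/\sigma_0$ is $\mathcal N(0,(G^\top G)^{-1})$. Since $\mathbb E\det(G^\top G)=d!$, its unconditional density is at most $\sqrt{d!}$. A ball of radius $t$ in $\mathbb R^p$ has volume at most $(Ct/\sqrt p)^p$. As $\eta_T$ is independent of $\beta_T$,
$$\Pr\big(\exists\,T:\ \eta_T\le K_1^d/B,\ \|\beta_T-\beta_0\|_2\le t\big)\le CK_1^d(Ct)^p.$$
This is at most $\epsilon$ for a small $t=t(\epsilon)$, uniformly in $p$. Part 1 follows.

If $\alpha p=1$, then $d$ is fixed and $ad=1$. Apply Lemmas 13 and 12 with $\eta=tn^{-d}$. With probability bounded away from zero, some local minimizer has value at most $-ct^{-a}$. Since $Q\ge-\sigma^{-a}$, we then have $\widehat\sigma\le Ct$. As $t$ is arbitrary, part 2 follows. ∎

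### A.4 Proof of Theorem 5

Put $\ell=\log(e+p/n)$ and $L=\lambda\sqrt{n/\ell}$. By (A2), $L\to\infty$. With $g_1\sim\mathcal N(0,1)$, define
$$\kappa=1-\tfrac12\,\mathbb E(|g_1|-2K_\alpha)_+^2,\qquad\mathcal V=\{v\in\mathbb R^n:\|v\|_2=1,\ \|v\|_1\|v\|_\infty\le K_\alpha\}.$$
Since $\mathbb E(|g_1|-1)_+^2<0.16$, we have $0.9<\kappa<1$.

For $p\ge2n$, the next lemma is a form of the quotient property of Gaussian matrices (Gluskin, 1989; Wojtaszczyk, 2010). The restriction to $\mathcal V$ allows us to go below $p=n$.

**Lemma 14.** *If $p\ge\kappa n$, then w.h.p. $\|\mathbb X^\top v\|_\infty\ge c\sqrt\ell$ for all $v\in\mathcal V$.*

**Proof.** Write $\mathbb X^\top=\Sigma^{1/2}G$. Let $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ be standard Gaussian, and put $\mathsf w=\mathbb E\max_{v\in\mathcal V}g^\top v$. For any norm $\nu\le b\|\cdot\|_2$ on $\mathbb R^p$, the min–max inequality of Gordon (1988) and Gaussian concentration give
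$$\min_{v\in\mathcal V}\nu(Gv)\ge\mathbb E\nu(g')-b(\mathsf w+t)\quad\text{with probability at least }1-e^{-t^2/2}.\tag{14}$$

Let $v\in\mathcal V$. If $\|v\|_1\le\sqrt n/2$, then $g^\top v\le\sqrt n/2+\|(|g|-1)_+\|_2$. Otherwise $\|\sqrt n\,v\|_\infty\le2K_\alpha$, and
$$2\sqrt n\,g^\top v=n+\|g\|_2^2-\|g-\sqrt n\,v\|_2^2\le n+\|g\|_2^2-\|(|g|-2K_\alpha)_+\|_2^2.$$
The law of large numbers in $L^1$ gives $\mathsf w\le(\kappa+o(1))\sqrt n\le(\sqrt\kappa+o(1))\sqrt p$. Taking the Euclidean norm in (14), we get $\|\mathbb X^\top v\|_2\ge c\sqrt p$ on $\mathcal V$. This proves the lemma when $p/n$ is below any fixed constant.

For larger $p/n$, let $\nu(z)$ be the average of the $n$ largest moduli of the components of $\Sigma^{1/2}z$. We may take $b=\sqrt{\Lambda/n}$. In law, $\Sigma^{1/2}g'$ is $\Lambda^{-1/2}g'$ plus an independent centred vector. Jensen's inequality and a division of the components into $n$ blocks give $\mathbb E\nu(g')\ge c\sqrt{\log(p/n)}$. Now (14) with $t=\sqrt n$ yields $\|\mathbb X^\top v\|_\infty\ge c\sqrt{\log(p/n)}-2\sqrt\Lambda$, which suffices. ∎

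We state the main step for modified responses, since it is also needed for Theorem 7.

**Proposition 15.** *Let $p\ge\kappa n$. There is a constant $\sigma_*>0$ such that the following holds w.h.p. For every $\widetilde Y\in\mathbb R^n$, every deep local minimizer of the objective computed from $(\mathbb X,\widetilde Y)$ satisfies:*

1. $m\ge cL^{-2a/(2+a)}$.
2. $\sigma\ge\sigma_*$, *unless more than $nm/4$ indices have both $\widetilde Y_i\ne Y_i$ and $w_i\ge m/2$.*

**Proof.** We work on the events of Lemmas 9 and 14. By Lemma 8, $\psi/\|\psi\|_2\in\mathcal V$ and
$$c\sqrt{\ell nm}\le\|\mathbb X^\top\psi\|_\infty\le Cn\lambda\sigma^{1+a}.$$
Equivalently,
$$m\le CL^2\sigma^{2+2a}.\tag{15}$$
Combining this with (3) gives $\sigma^{2+a}\ge cL^{-2}$. Hence $m\ge c\sigma^a\ge cL^{-2a/(2+a)}$, which is part 1. In particular, $\sigma^{-a}$ and $1/m$ are at most $CL^{2/3}$, and $\mu:=\log(e/m)\le C\log L$.

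For part 2, let $\delta\in(0,1/4)$ be a constant to be chosen. The constants $C$ below do not depend on it. Put $k=\lceil\delta nm/(\ell\mu)\rceil$. By (3),
$$k\lambda^2\ge\delta L^2m/\mu,\qquad P(\beta)\le m\sigma^{-a}\le CL^{2/3}m .$$
So $2P(\beta)\le k\lambda^2$, and Lemma 9(3) provides a decomposition $\beta=\beta'+b$. Also $nm/(\ell\mu)=L^2m/(\lambda^2\mu)\to\infty$, whence $2k\le n$ and
$$H_{2k}\le\frac{4\delta nm}{\ell\mu}\log\frac{e(1+p/n)\ell\mu}{\delta m}\le C\delta\log(1/\delta)\,nm .$$

The weights are at most one and have mean $m$, so at least $nm/2$ of them are at least $m/2$. Outside the exceptional case of part 2, we can choose among these a set $T$ of $\lceil nm/4\rceil$ unmodified observations. They satisfy $|Y_i-X_i^\top\beta|\le C\sigma\sqrt\mu$. By Lemma 9(3), (3) and (15),
$$\frac{\|\mathbb X_Tb\|_2^2}{|T|}\le\frac{CP(\beta)^2\mu}{k\lambda^2}\le\frac{Cm\sigma^{-2a}\mu^2}{\delta L^2}\le\frac{C\sigma^2\mu^2}\delta .$$
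By Markov's inequality, at least half of the observations in $T$ have $|Y_i-X_i^\top\beta'|\le C\sigma\mu/\sqrt\delta$. Since $\beta'$ is $2k$-sparse, Lemma 9(2) gives
$$\frac m8\le\frac{C\sigma\mu}{\sqrt\delta}+C\delta\log(1/\delta)\,m .$$

Fix $\delta$ so that the last term is at most $m/16$. Using (3) once more, with new constants,
$$m\le C\sigma\log(e/m)\le Cm^{1/a}\log(e/m).$$
Because $1/a>1$, this forces $m\ge c$. The first inequality then gives $\sigma\ge\sigma_*$. ∎

Theorem 5 follows from Proposition 15 with $\widetilde Y=Y$ and Proposition 10 with $\underline\sigma=\min(\sigma_*,\sigma_0/2)$. ∎

### A.5 Proof of Theorem 7

Here $\ell\asymp\log p$, and $a/(2+a)=\alpha/(2+3\alpha)$. So $\varepsilon_n\asymp L^{-2a/(2+a)}$. Also $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.

*Part 1.* We may assume $t<\sigma_0/2$. If $c_1$ is small, Proposition 15 shows that every deep local minimizer of the modified objective has $\sigma\ge\underline\sigma:=\min(\sigma_*,\sigma_0/2)$. On $\{\sigma\ge\underline\sigma\}$, the modification changes $Q$ by at most $C\varepsilon_n$.

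By Proposition 10(1), the modified objective has a local minimizer in the open ball of radius $t$ around $\theta_0$, with value at most $-F_0+o(1)$. It is at least $-F_0+c_t-o(1)$ on the rest of $\{\sigma\ge\underline\sigma\}$. So the lowest local minimizer exists, is deep and lies in that ball.

*Part 2.* Fix $D\ge1$ with $DF_0/2>\sigma_*^{-a}$. Put $n_0=\lceil C_1n\varepsilon_n\rceil$ and $h=\{n_0/(nD)\}^{1/a}$. For a large number $R$, set
$$\widetilde Y_i=RX_{i1}+hU_i,\qquad i\le n_0.$$
Consider the rectangle of parameters
$$\beta=(R+hx,0,\dots,0),\qquad\sigma=hy,\qquad|x|\le1,\quad\sigma_0/2\le y\le2\sigma_0 .$$
On it, $u_i=\sqrt\alpha(U_i-xX_{i1})/y$ for $i\le n_0$, whatever the value of $R$. By the uniform law of large numbers, the contribution of these observations to $F$ converges uniformly to
$$D\,y^{-a}\{1+\alpha(\sigma_0^2+\Sigma_{11}x^2)/y^2\}^{-1/2},$$
in the sense that the difference is $o_P(1)$. This function has a well-separated maximum $DF_0$ at $(0,\sigma_0)$.

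For a fixed sample, the weights and scores of the other observations tend to zero uniformly as $R\to\infty$, and the penalty is constant on the rectangle. Hence w.h.p., for all large $R$, the minimum of $Q$ over the rectangle is attained at an interior point $\theta^\dagger$ with $Q(\theta^\dagger)\le-DF_0/2$. At this point $\sum_iX_{i1}\psi_i=0$.

We check that $\theta^\dagger$ is a local minimizer in the whole space. For $j\ge2$, the variables $\xi_{ij}=X_{ij}-\Sigma_{j1}X_{i1}/\Sigma_{11}$ are Gaussian and independent of the first column and of $U$. A union bound over $j$ and over a grid of mesh $n^{-2}$ in $(x,y)$ gives, w.h.p.,
$$\max_{j\ge2}\ \sup_{x,y}\Big|\sum_{i\le n_0}\xi_{ij}\psi_i\Big|\le C\sqrt{n_0\log p}.$$
The discretization error is $O_P(n^{-1}\log p)=o_P(1)$. Therefore, for large $R$ and all $j\ge2$,
$$\Big|\frac{\partial F}{\partial\beta_j}(\theta^\dagger)\Big|\le\frac{C\sqrt{n_0\log p}}{nh^{1+a}}\le C\Big(\frac{n_0}n\Big)^{-\frac{2+a}{2a}}\sqrt{\frac{\log p}n}\le C\,C_1^{-\frac{2+a}{2a}}\lambda\le\frac\lambda2,$$
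provided $C_1$ is large. Since $p_\lambda'(0+)=\lambda$, setting $\beta_2,\dots,\beta_p$ to zero does not increase $Q$ near $\theta^\dagger$. So $\theta^\dagger$ is a local minimizer.

It follows that $\widehat\theta$ exists and is deep. It also satisfies $\widehat\sigma^{-a}\ge DF_0/2$, so $\widehat\sigma<\sigma_*$. By Proposition 15, some modified observation has weight at least $c\varepsilon_n$ at $\widehat\theta$. Its residual $RX_{i1}+hU_i-X_i^\top\widehat\beta$ is then bounded independently of $R$. Almost surely no $X_{i1}$ vanishes, so $\|\widehat\beta\|_2\to\infty$ as $R\to\infty$. ∎
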